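# Local Momentum on a Random Walk Needs Balanced Hitting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk decentralized learning passes a single model among $n$ clients. To avoid transmitting optimizer state, Yang and Kwok let each client keep its own momentum. A client is visited once in $n$ steps on average, so this momentum is very stale. We ask on which networks the staleness costs nothing, and show that the answer depends on whether all clients have the same mean hitting time. If they do, local momentum attains the rate of random-walk SGD on heterogeneous nonconvex losses, with no further dependence on $n$. If they do not, a step size independent of $n$ leaves a permanent error, which we determine up to a constant factor. It can even cause exponential divergence on a strongly convex objective. Both cases occur among 3-regular expanders. We also give a calibrated form of local momentum that attains the SGD rate for every symmetric walk and still transmits only the model.

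## 1 Introduction

Decentralized learning trains a model on data held by many clients, without a server. Random-walk methods do so with one active client at a time: the client updates the model and hands it to a neighbor [2]. If the optimizer uses momentum, the momentum vector normally travels with the model [3], which doubles the message.

The LoDMeta algorithm of Yang and Kwok [1] avoids this cost by giving each client a private momentum buffer, updated only when the walk visits that client. However, the buffer then holds gradients that are of order $n$ steps old. Delay-based analyses compensate with a step size of order $1/n$. The convergence theorem of [1] is stated with a step size independent of $n$, its proof ends by choosing one proportional to $1/n$, and its iteration bound is linear in $n$. This raises a question: *on which networks must the step size of local momentum shrink with the number of clients?*

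The answer is not determined by the degrees and the mixing time. Some of a client's gradient is applied quickly, during the first visit and the immediate returns of the walk. The rest is released much later. The split depends on the client's mean hitting time. If all clients split their gradients in the same way, the delayed parts add up to ordinary momentum for the global objective. Otherwise the model follows a reweighted objective faster than the delayed parts can correct it.

Our contributions are the following.

- We derive an exact identity for the local-momentum update. It yields an explicit *imbalance* $\delta$ of the network, which vanishes exactly when all mean hitting times agree (Proposition 3.1).
- We prove that local momentum has the rate of random-walk SGD, up to an error of order $\delta^2$ (Theorem 4.2). Neither convexity nor bounded gradients are assumed.
- We prove a matching lower bound of order $\delta^2$ for arbitrarily long runs (Theorem 4.4). We also show that on imbalanced networks the largest safe step size can be of order $1/n$ (Theorem 4.5).
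- We remove the imbalance using one scalar per client, with no additional communication during training (Section 3.3).

## 2 Related works

### 2.1 Random-Walk Decentralized Optimization

For smooth nonconvex losses, SGD along a Markov chain reaches a squared gradient norm of order $\tau_{\rm mix}/T+\sqrt{\tau_{\rm mix}/T}$ after $T$ steps, up to logarithms and problem constants [5]. Related bounds hold for methods that batch along the chain [6, 7]. The adaptive random-walk methods of [3, 4] pass optimizer state between clients. The closest work is [1], which keeps that state local. It states that $O(n/\epsilon^2)$ iterations, times a spectral factor, give squared gradient norm $\epsilon$. We know of no earlier bound for local momentum on a walk that avoids the factor $n$, and of no earlier lower bound.

LoDMeta also keeps a local adaptive preconditioner. Client-specific preconditioners are known to cause non-convergence in their own right [16], so we study the momentum alone. A fixed common preconditioner is covered by a change of variables.

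### 2.2 Stale Momentum in Distributed Learning

Asynchrony creates implicit momentum [14], and several methods correct stale buffers at a server. Otsuka et al. [11] aggregate cached client momenta, with a step size at most proportional to the participation probability. Shi et al. [12] allow arbitrary delays when all workers have identically distributed data. Zaccone et al. [13] show that shared momentum remains sensitive to heterogeneity under cyclic participation. In none of these does a network determine the delays.

Our proofs use three standard tools: the Poisson equation for Markovian noise [8, 9], perturbed iterates [10], and energy inequalities for linear filters, as in the control view of optimization [20]. The new step is to apply the Poisson equation to the *buffers*. A buffer changes exactly when the walk stands on it, which brings out the diagonal of the fundamental matrix.

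## 3 Proposed Method

### 3.1 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^n f_i$, where $n\ge2$. In [1], $f_i$ is the query loss of client $i$ after adaptation. Here it is any smooth function. The active clients $i_0,i_1,\dots$ form a Markov chain with a symmetric irreducible transition matrix $P$, and $i_0$ is uniform. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}_i$ for $\frac1n\sum_i$.

Fix a momentum parameter $\theta\in[0,1)$ and client parameters $\theta_i\in[\theta,1)$. Put $\rho=\theta/(1-\theta)$ and $\rho_i=\theta_i/(1-\theta_i)$.

> **Algorithm 1: Random walk with local momentum.**
> Set $m_0^i=0$ for all $i$. For $t=0,1,\dots$, the active client $j=i_t$ does the following.
> 1. Compute a stochastic gradient $g_t$ of $f_j$ at $w_t$.
> 2. Set $m_{t+1}^j=\theta_jm_t^j+(1-\theta_j)g_t$. All other buffers are unchanged.
> 3. Set $d_t=g_t-\rho\,(m_{t+1}^j-m_t^j)$.
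> 4. Set $w_{t+1}=w_t-\eta(d_t+\varepsilon_t)$, where $\varepsilon_t$ is an optional privacy perturbation.
> 5. Send $w_{t+1}$ to $i_{t+1}\sim P(j,\cdot)$.

If all $\theta_i=\theta$, then $d_t=m^{i_t}_{t+1}$. This is the momentum rule of [1], and we call it *standard* local momentum. The case $\theta=0$ is random-walk SGD.

Let $\mathcal F_t$ be the history up to and including the choice of $i_t$. Let $\mathcal F_t^+$ also include $g_t$ and $\varepsilon_t$.

### 3.2 How the Network Reweights the Clients

Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$, and define
$$Z=(I-P+\Pi)^{-1}-\Pi,\qquad \tau=\max\Big\{1,\ \max_j\sum_i|Z_{ji}|\Big\},\qquad z_i=Z_{ii}+\frac1n .$$
With $\tilde P=(I+P)/2$, we have $Z=\frac12\sum_{k\ge0}(\tilde P^k-\Pi)$. Hence $\tau$ is at most twice the mixing time of the lazy walk.

The number $h_i=nz_i$ is the mean of $\min\{t\ge1:i_t=i\}$ from a uniform start [17, Chapter 2]. We call the network *balanced* if all $h_i$ are equal. Since the eigenvalues of $I-P+\Pi$ lie in $(0,2]$, we have $z_i\ge1/2$.

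Define the weights
$$b_i=\frac{\rho}{\rho_i+z_i},\qquad a_i=1-b_i\ \ge\ \frac{1-\theta}{1+\theta},$$
with averages $\bar b$ and $\bar a$.

**Proposition 3.1.** Let $U_t=\sum_iZ_{i_ti}\,b_im_t^i$. Then
$$d_t=a_{i_t}g_t+\operatorname{avg}_i b_im_t^i+U_t-\mathbb E[U_{t+1}\mid\mathcal F_t^+].$$

The last two terms telescope in expectation. The second term changes only by $O(1/n)$ per step. On short time scales, the algorithm therefore runs SGD on $\operatorname{avg}_i a_if_i$ with a frozen offset. We measure the distortion by the **imbalance**
$$\delta=\operatorname{avg}_i|a_i-\bar a| .$$

For standard local momentum with $\theta>0$, we have $a_i=h_i/(n\rho+h_i)$. So $\delta=0$ exactly on balanced networks. There the update combines the current gradient with the average buffer, as in quasi-hyperbolic momentum [15].

### 3.3 Removing the Imbalance

The weights depend on $i$ only through $\rho_i+z_i$. We define **calibrated** local momentum by
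$$\rho_i=\rho+\max_jz_j-z_i .$$
Then $\delta=0$ for every $P$. Clients that are harder to reach use less momentum, and only the model is transmitted.

Exact values are not needed. Suppose estimates $\hat z_i\ge1/2$ are used instead, and put $R=\rho+\max_j\hat z_j$. Then
$$\Big|b_i-\frac\rho R\Big|\le\frac{\rho\,|\hat z_i-z_i|}{(\rho+1/2)^2}\le\frac{|\hat z_i-z_i|}2,$$
so $\delta\le\operatorname{avg}_i|\hat z_i-z_i|$.

## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive constants that depend only on $\theta$. All proofs are in Appendix B.

### 4.1 Analysis of the Convergence Rate

**Assumption 4.1.**

(i) Every $\nabla f_i$ is $L$-Lipschitz. The point $w_0$ is deterministic and $f(w_0)-\inf f\le\Delta$.

(ii) For every $i$ and $w$, the stochastic gradient $g$ of $f_i$ at $w$ is unbiased and satisfies $\mathbb E|g|^2\le\zeta^2+B^2|\nabla f(w)|^2$, where $B\ge1$.

(iii) The perturbation has mean zero and $\mathbb E|\varepsilon_t|^2\le\sigma^2$. The gradient samples, perturbations and transitions use fresh independent randomness.

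Let $H$ be the harmonic mean of the numbers $n\rho_i+h_i$. Then $\bar b=\rho n/H$. Since $\delta\le2\bar b$, we always have $\delta H\le2\rho n$.

**Theorem 4.2.** Let Assumption 4.1 hold, and put $\kappa=\delta\min\{1,\eta LH\}$. If $T\ge\tau$, $\eta L\tau B^2\le c$ and $\kappa B\le c$, then Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(w_t)|^2\le C\Big(\frac{\Delta}{\eta T}+\eta L\tau(\zeta^2+\sigma^2)+\kappa^2\zeta^2\Big).$$

Taking the largest $\eta$ that meets the conditions and makes the last two terms of order $\epsilon$ gives the following.

**Corollary 4.3.** The left side is at most $\epsilon$ after
$$T=O\Big(\tau+\frac{L\Delta}{\epsilon}\Big[\tau B^2+\frac{\tau(\zeta^2+\sigma^2)}{\epsilon}+\delta H\Big(B+\frac{\zeta}{\sqrt\epsilon}\Big)\Big]\Big)$$
iterations. The last term can be dropped whenever $\delta(B+\zeta/\sqrt\epsilon)\le c$.

The network thus enters only through $\tau$ in two cases: standard local momentum on a balanced network, and calibrated local momentum on any network. In both, the rate has the order known for momentum-free SGD [5]. Even on imbalanced networks, $n$ multiplies $\epsilon^{-3/2}$ rather than the $\epsilon^{-2}$ of [1].

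### 4.2 Lower Bounds

The next two theorems hold for every $P$ and every choice of the $\theta_i$ with $\delta>0$. Both use one-dimensional problems with $\sigma=0$. The first shows that the term $\delta^2\zeta^2$ is unavoidable, however long the algorithm runs.

**Theorem 4.4.** Let $\eta,L,\zeta>0$, and put $N=C\max\{(\delta\eta L)^{-2},\ \tau^8\delta^{-4}\}$. If $n\ge N$, there is a problem with $L$-smooth $f_i$, convex $f$, $|g_t|\le\zeta$ surely, and $w_0$ the minimizer of $f$, such that
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(w_t)|^2\ge\frac{\delta^2\zeta^2}{128}\qquad\text{for all }T\ge N .$$

The second shows that the condition $\kappa B\le c$ cannot be removed.

**Theorem 4.5.** Suppose $\tau\le c\delta^3n$ and $\eta L\ge C/(\delta^2n)$. Then there are $L$-smooth quadratics $f_i$ whose average is strongly convex, whose exact gradients satisfy Assumption 4.1(ii) with $\zeta=0$ and $B=6/\delta$, and for which
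$$\mathbb E|\nabla f(w_t)|^2\ge\tfrac18\,(1+1/n)^t\,|\nabla f(w_0)|^2>0\qquad\text{for all }t .$$

So the threshold lies at $B\asymp1/\delta$. For $B\le c/\delta$, a step size of order $1/(L\tau B^2)$ is safe. For fixed $\delta$, fixed $B\ge6/\delta$ and $\tau=o(n)$, the largest safe step size is $\Theta(1/(Ln))$. The matching guarantee is Theorem 4.2 together with $\delta H\le2\rho n$.

Theorems 4.2 and 4.4 together answer the question of Section 1.

**Corollary 4.6.** Fix $\theta\in(0,1)$ and the constants of Assumption 4.1, with $\zeta>0$. Run standard local momentum on a sequence of networks with $n\to\infty$ and bounded $\tau$. Let $\operatorname{Err}_n(\eta)$ be the supremum, over admissible problems, of $\limsup_T\frac1T\sum_{t<T}\mathbb E|\nabla f(w_t)|^2$. Then
$$\inf_{\eta>0}\ \limsup_{n\to\infty}\ \operatorname{Err}_n(\eta)=0\quad\Longleftrightarrow\quad \operatorname{avg}_i|h_i-\bar h|=o(n).$$

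Indeed, $z\mapsto z/(\rho+z)$ is bi-Lipschitz on $[\frac12,\tau+1]$, so the right side says that $\delta\to0$.

**Remark 4.7.** Some $f_i$ in Theorem 4.5 are concave, and this is necessary. Suppose $f_i(w)=\frac12w^\top Q_iw$ with $0\preceq Q_i\preceq LI$, and run standard local momentum with exact gradients and $\sigma=0$. Then $m^i=Q_iy^i$, where a visit replaces $y^i$ by $y^i_+=\theta y^i+(1-\theta)w$. Since $w=y^i_++\rho(y^i_+-y^i)$,
$$\langle w,Q_iy^i_+\rangle\ge|y^i_+|_{Q_i}^2+\tfrac\rho2\big(|y^i_+|_{Q_i}^2-|y^i|_{Q_i}^2\big).$$
Hence $|w|^2+\eta\rho\sum_i|y^i|_{Q_i}^2$ never increases when $\eta\le2/L$, whatever the order of visits.

## 5 Example Networks

This section concerns standard local momentum with $\theta>0$.

**Balanced networks.** The simple walk on any vertex-transitive graph is balanced. This covers rings, tori, hypercubes and Cayley expanders. On a regular graph, $Z$ is a multiple of the Laplacian pseudoinverse, so the balanced graphs are the resistance-regular graphs of [18].

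**Imbalance with bounded $\tau$.** Let $4\mid n$. Let $J$ be a permutation matrix that fixes half of the clients and swaps the others in pairs, and put $P=(\Pi+J)/2$. Since $J^2=I$, we get $Z=\frac43(I+J/2)-2\Pi$. So $\tau\le4$, while $z_i$ equals $2-1/n$ on one half and $4/3-1/n$ on the other. Thus $\delta$ stays bounded away from zero.

**Two 3-regular expanders.** The experiments of [1] use 3-regular expanders, and both behaviors occur in this class. Let $G$ range over bipartite, vertex-transitive, 3-regular expanders of growing girth, such as the bipartite double covers of the cubic graphs in [19]. Form $G'$ by replacing each vertex on one side of $G$ with a triangle. This local change preserves the degree and changes the edge expansion by at most a constant factor. Both families therefore have $\tau=O(\log n)$.

The graph $G$ has $\delta=0$. In $G'$, the spectral gap makes the tail of $Z=\frac12\sum_k(\tilde P^k-\Pi)$ uniformly geometric. So $z_i$ converges to the Green function at $i$ of the infinite local limit, which is three times the effective resistance from $i$ to infinity.

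Replacing each triangle by its equivalent star turns the limit into a 3-regular tree with edge resistance $4/3$. The resistance to infinity is then $8/9$ from an untouched vertex. From a triangle vertex it is $5/3$ in parallel with $7/3$, which is $35/36$. Hence $z_i\to8/3$ on a quarter of the clients and $z_i\to35/12$ on the rest, and $\delta$ has a positive limit.

Consequently, for a large enough fixed $B$, the largest safe step size is $\Omega(1/(L\log n))$ on $G$ and $\Theta(1/(Ln))$ on $G'$. Calibration restores the larger step size on $G'$.

## 6 Conclusion

Local momentum tolerates delays of order $n$ when every client is equally hard to reach. Unequal hitting times reweight the clients on short time scales, which causes a permanent error or divergence unless the step size shrinks with $n$. Adjusting each client's momentum parameter to its hitting time removes the effect.

## A Possible Limitations

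We treat symmetric walks and constant step sizes. We do not analyze local adaptive preconditioners or privacy guarantees, and we report no experiments. The results say when local momentum matches the worst-case rate of SGD, not that it improves on that rate.

The powers of $\delta$ and $\tau$ in the hypotheses of the lower bounds are not optimized. For bounded gradients and fixed $\delta$, Theorem 4.4 applies once $\eta L\gtrsim n^{-1/2}$, while Theorem 4.2 removes the error for $\eta L\ll n^{-1}$. The range between these is open.

## B Proofs

We write $X\lesssim Y$ for $X\le CY$. For a random sequence, put $\|X\|^2=\sum_{t=0}^{T-1}\mathbb E|X_t|^2$. Let
$$\nabla_t=\nabla f(w_t),\qquad G_t^2=\zeta^2+B^2|\nabla_t|^2,\qquad v_t=w_{t+1}-w_t,$$
$$A=\|\nabla\|^2,\qquad\Gamma_0=\zeta^2T+B^2A,\qquad\Gamma=\Gamma_0+\sigma^2T,\qquad\lambda=\eta L\tau,\qquad\gamma=1/H .$$
All these sums are finite, $\|g\|^2\le\Gamma_0$, and $\gamma\le2/n\le1$.

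We use three standard facts [17, Chapters 2–3].

- $Z$ is symmetric positive semidefinite, commutes with $P$, and satisfies $PZ=Z-I+\Pi$.
- $n(Z_{ii}-Z_{ji})$ is the mean hitting time of $i$ from $j$. In particular $Z_{ji}\le Z_{ii}$.
- During an excursion from $i$, counting its endpoint but not its start, each client is visited once in expectation.

By the first fact, any $\mathcal F_t^+$-measurable vectors $\varphi^1,\dots,\varphi^n$ satisfy
$$\mathbb E\Big[\sum_iZ_{i_{t+1}i}\varphi^i\,\Big|\,\mathcal F_t^+\Big]=\sum_iZ_{i_ti}\varphi^i-\varphi^{i_t}+\operatorname{avg}_i\varphi^i.\tag{1}$$

### B.1 Proof of Proposition 3.1

Let $j=i_t$ and $D=m^j_{t+1}-m^j_t$, so that $m^j_{t+1}=g_t-\rho_jD$. Apply (1) with $\varphi^i=b_im^i_{t+1}$:
$$\mathbb E[U_{t+1}\mid\mathcal F_t^+]=(U_t+Z_{jj}b_jD)-b_j(g_t-\rho_jD)+\Big(\operatorname{avg}_ib_im_t^i+\frac{b_jD}{n}\Big).$$
The coefficient of $D$ is $b_j(z_j+\rho_j)=\rho$. Substituting $\rho D=g_t-d_t$ gives the claim. ∎

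We record a consequence. Put
$$V_t=\sum_iZ_{i_ti}\,a_i\nabla f_i(w_t),\qquad W_t=U_t+V_t,\qquad W'_t=\sum_iZ_{i_ti}\nabla f_i(w_t),\qquad\phi_t=\operatorname{avg}_ib_im^i_t .$$
Apply (1) with $\varphi^i=a_i\nabla f_i(w_t)$ and add Proposition 3.1. This gives
$$\mathbb E[d_t+W_{t+1}\mid\mathcal F_t^+]=W_t+a_{i_t}\big(g_t-\nabla f_{i_t}(w_t)\big)+\operatorname{avg}_ia_i\nabla f_i(w_t)+\phi_t+\tilde r_t .\tag{2}$$
The term $\tilde r_t$ comes from replacing $w_{t+1}$ by $w_t$ in $V_{t+1}$, so $|\tilde r_t|\le\tau L|v_t|$. Put $r_t=\mathbb E[\tilde r_t\mid\mathcal F_t]$. In the same way,
$$\mathbb E[g_t+W'_{t+1}\mid\mathcal F_t]=W'_t+\nabla_t+r'_t,\qquad\text{and}\qquad\|r\|,\ \|r'\|\le\tau L\|v\| .\tag{3}$$

### B.2 Proof of Theorem 4.2

We first show that a stored gradient counts, on average, no more than a fresh one.

**Lemma B.1.** For any nonnegative function $k(j,i)$, with $K_i=\sum_jk(j,i)$,
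$$\sum_{t\le T}\mathbb E\sum_ik(i_t,i)|m_t^i|^2\le\sum_{s<T}\mathbb E\,K_{i_s}|g_s|^2 .\tag{4}$$
Moreover,
$$\|d\|^2\le2\|g\|^2,\qquad\sum_{t\le T}\mathbb E|U_t|^2\le\tau^2\|g\|^2,\qquad\max_{t\le T}\mathbb E|U_t|^2\le3\tau\|g\|^2 .$$

*Proof.* Let $N(s,t)$ count the visits to $i_s$ strictly between times $s$ and $t$. The buffer is a combination of past gradients with nonnegative weights of total at most one. By Jensen's inequality,
$$|m_t^i|^2\le\sum_{s<t}\mathbf 1\{i_s=i\}(1-\theta_i)\theta_i^{N(s,t)}|g_s|^2 .\tag{5}$$
Condition on $\mathcal F_s^+$ with $i_s=i$. The times $t>s$ with $N(s,t)=l$ form one excursion from $i$. The expected sum of $k(i_t,i)$ over that excursion is $K_i$. Since $\sum_l(1-\theta_i)\theta_i^l=1$, (4) follows.

The vector $d_t$ is a convex combination of $g_t$ and $m_t^{i_t}$. So (4) with $k(j,i)=\mathbf 1\{j=i\}$ bounds $\|d\|$. By Cauchy–Schwarz,
$$|U_t|^2\le\tau\sum_i|Z_{i_ti}|\,b_i|m_t^i|^2 .$$
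So (4) with $k=|Z|$ bounds the sum of the $\mathbb E|U_t|^2$.

For a single time, start the walk at $i$. Using $|x|=2\max\{x,0\}-x$ and the spectral theorem,
$$\mathbb E|Z_{i_li}|\le2Z_{ii}-(P^lZ)_{ii}\le3Z_{ii}\qquad\text{for every }l .$$
Now insert (5), bound $\theta_i^{N(s,t)}$ by one, and use $(1-\theta_i)b_iZ_{ii}\le(1-\theta)\rho\le1$. ∎

In particular, $\|v\|^2\le2\eta^2\Gamma$. Taking $k=1/n$ in (4) also gives $\sum_{t\le T}\mathbb E\operatorname{avg}_i|m_t^i|^2\le\Gamma$.

Next define
$$M_t=\bar b\operatorname{avg}_im_t^i,\qquad e_t=\operatorname{avg}_i(a_i-\bar a)\big(\nabla f_i(w_t)-m_t^i\big)+r_t,\qquad p_t=\bar a\nabla_t+M_t+e_t .$$
Because $b_i-\bar b=-(a_i-\bar a)$, equations (2) and (3) can be written as
$$d_t=p_t+\xi_t+W_t-W_{t+1},\qquad g_t=\nabla_t+r'_t+\xi'_t+W'_t-W'_{t+1}.\tag{6}$$
Here $\xi_t$ and $\xi'_t$ are $\mathcal F_{t+1}$-measurable and have mean zero given $\mathcal F_t$.

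**Lemma B.2.** Suppose $T\ge\tau$ and $\lambda B\le1$. Then:

(a) $\sum_{t\le T}\mathbb E|W_t|^2\lesssim\tau^2\Gamma$ and $\max_{t\le T}\mathbb E|W_t|^2\lesssim\tau\Gamma$. The same holds for $W'$.

(b) $\|r\|^2+\|r'\|^2\lesssim\lambda^2\Gamma$, $\ \|p\|^2\lesssim\Gamma$, and $\|\xi\|^2+\|\xi'\|^2\lesssim\tau\Gamma$.

(c) $\|e\|^2\lesssim\delta^2\Gamma_0+(1+\delta B)\lambda\Gamma$.

*Proof.* (a) We have $|V_t|,|W'_t|\le\tau G_t$. By Lemma B.1, it suffices to show $\mathbb EG_t^2\lesssim\Gamma/\tau$ for $t\le T$.

Let $l=\lceil\tau\rceil\le T$. Choose $l$ indices $s<T$ within distance $l$ of $t$. Each satisfies
$$|\nabla_t|^2\le2|\nabla_s|^2+2L^2l\sum_{j<T}|v_j|^2 .$$
Averaging over these indices gives $\mathbb EG_t^2\le2\Gamma/\tau+8(\lambda B)^2\Gamma/\tau$.

(b) The first bound is (3). The second follows from $|a_i-\bar a|\le1$ and the bound on the buffers. By orthogonality,
$$\mathbb E|\xi_t|^2=\mathbb E|d_t+W_{t+1}|^2-\mathbb E|W_t+p_t|^2 .$$
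When we sum over $t$, the terms $\mathbb E|W_t|^2$ telescope. So
$$\|\xi\|^2\le\mathbb E|W_T|^2+\|d\|^2+2\|d\|\,\|W_{\cdot+1}\|+2\|p\|\,\|W\|\lesssim\tau\Gamma .$$
The proof for $\xi'$ is the same.

(c) Let $k_i=|a_i-\bar a|$, which has average $\delta$. The gradient part of $e_t$ has norm at most $\delta G_t$. The buffer part has squared norm at most $\delta\operatorname{avg}_ik_i|m_t^i|^2$. By (4), its total contribution is at most $\delta\sum_{s<T}\mathbb E\,k_{i_s}G_s^2$.

Write $G_s^2=G_0^2+\sum_{j<s}(G_{j+1}^2-G_j^2)$. The term $G_0$ is deterministic, and $\mathbb Ek_{i_s}=\delta$. The $j$-th increment is $\mathcal F_j^+$-measurable, and
$$\sum_{s=j+1}^{T-1}\mathbb E[k_{i_s}-\delta\mid\mathcal F_j^+]=\big((P-P^{T-j})Zk\big)_{i_j}$$
has absolute value at most $2\tau$. Therefore
$$\sum_{s<T}\mathbb E(k_{i_s}-\delta)G_s^2\le2\tau B^2L\sum_{j\le T-2}\mathbb E\big(|\nabla_j|+|\nabla_{j+1}|\big)|v_j|\le4\tau B^2L\sqrt A\,\|v\|\lesssim\lambda B\Gamma .$$
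The buffer part thus contributes at most $\delta^2\Gamma_0+C\delta B\lambda\Gamma$. Adding $\|r\|^2\lesssim\lambda\Gamma$ proves (c). ∎

The next lemma compares the average buffer with ordinary momentum for $f$. Define
$$\nu_0=0,\qquad\nu_{t+1}=(1-\gamma)\nu_t+\gamma\nabla_t,\qquad y_t=M_t-\bar b\nu_t .$$

**Lemma B.3.** Under the conditions of Lemma B.2, we have $\|\nu\|^2\le A$, $\ \sum_{t<T}\mathbb E\langle\nabla_t,\nu_t\rangle\ge-2\gamma A$, and
$$\|y\|^2\lesssim\delta^2\Gamma_0+(1+\delta B)\lambda\Gamma+(\gamma\tau+\gamma^2\tau^2)\Gamma .$$

*Proof.* Summing $|\nu_{t+1}|^2\le(1-\gamma)|\nu_t|^2+\gamma|\nabla_t|^2$ gives the first claim. Summing
$$|\nu_{t+1}|^2-|\nu_t|^2\le2\gamma\langle\nu_t,\nabla_t\rangle+\gamma^2|\nabla_t-\nu_t|^2$$
gives the second, since $\|\nabla-\nu\|^2\le4A$.

Because $\bar b=\rho n\gamma$, step 3 of the algorithm gives
$$M_{t+1}-M_t=\gamma(g_t-d_t).\tag{7}$$
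Put $\hat W=W'-W$ and $\tilde y_t=y_t+\gamma\hat W_t$. Inserting (6) into (7) yields
$$\tilde y_{t+1}=(1-\gamma)\tilde y_t+\gamma\big(r'_t-e_t+\gamma\hat W_t\big)+\gamma(\xi'_t-\xi_t).$$
The last term is a martingale difference. By convexity,
$$\mathbb E|\tilde y_{t+1}|^2\le(1-\gamma)\mathbb E|\tilde y_t|^2+\gamma\,\mathbb E|r'_t-e_t+\gamma\hat W_t|^2+\gamma^2\,\mathbb E|\xi'_t-\xi_t|^2 .$$
Sum over $t$ and use $\tilde y_0=\gamma\hat W_0$:
$$\|\tilde y\|^2\le\gamma\,\mathbb E|\hat W_0|^2+\|r'-e+\gamma\hat W\|^2+\gamma\|\xi'-\xi\|^2 .$$
Lemma B.2 and $\|y\|\le\|\tilde y\|+\gamma\|\hat W\|$ finish the proof. ∎

*Proof of Theorem 4.2.* Taking $c\le1$ ensures $\lambda B\le1$ and $\kappa B\le1$. We show that
$$A\lesssim\Delta/\eta+\lambda\Gamma+\kappa^2\Gamma_0 .\tag{8}$$
The right side contains $A$ with coefficient at most $(\lambda+\kappa^2)B^2\le c+c^2$. For small $c$ this term can be absorbed, and dividing by $T$ gives the theorem.

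*Case 1: $\eta L\ge\gamma/8$.* Here $\delta\le8\kappa$ and $\gamma\tau\le8\lambda$. Put $x_t=w_t-\eta W_t$. By (6),
$$x_{t+1}=x_t-\eta(p_t+\xi_t+\varepsilon_t).$$
Smoothness and $|\nabla_0|^2\le2L\Delta$ give $f(x_0)-\inf f\le2\Delta+L\eta^2|W_0|^2$. Summing the descent inequality for $f(x_t)$ and using Lemma B.2, we get
$$\sum_{t<T}\mathbb E\langle\nabla f(x_t),p_t\rangle\lesssim\Delta/\eta+\lambda\Gamma .\tag{9}$$
Replacing $\nabla f(x_t)$ by $\nabla_t$ changes the sum by at most $\eta L\|W\|\|p\|\lesssim\lambda\Gamma$.

On the other hand, $p_t=\bar a\nabla_t+\bar b\nu_t+y_t+e_t$. By Lemma B.3,
$$\sum_{t<T}\mathbb E\langle\nabla_t,p_t\rangle\ge\bar aA-2\gamma A-\sqrt A\,(\|y\|+\|e\|).$$
In this case $\gamma A\le8\lambda\Gamma$ and $\|y\|^2+\|e\|^2\lesssim\kappa^2\Gamma_0+\lambda\Gamma$. Since $\bar a\ge(1-\theta)/(1+\theta)$, Young's inequality gives (8).

*Case 2: $\alpha:=\eta L/\gamma<1/8$.* Here $\kappa=\alpha\delta$. Put
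$$x_t=w_t-(\eta/\gamma)M_t-\eta W'_t .$$
By (6) and (7), $x_{t+1}=x_t-\eta(\nabla_t+r'_t+\xi'_t+\varepsilon_t)$. So (9) holds with $\nabla_t+r'_t$ in place of $p_t$.

Let $\chi_t=\nabla f(x_t)-\nabla_t$. By Young's inequality, the left side of (9) is at least $A/2-2\|\chi\|^2-2\|r'\|^2$. Also,
$$\|\chi\|\le\alpha\|M\|+\eta L\|W'\|\le\sqrt A/8+\alpha\|y\|+C\lambda\sqrt\Gamma .$$
We have $\alpha^2\delta B\le1$ and $\alpha\gamma\tau=\lambda$. So Lemma B.3 gives $\alpha^2\|y\|^2\lesssim\kappa^2\Gamma_0+\lambda\Gamma$. Hence $2\|\chi\|^2\le\frac3{32}A+C(\kappa^2\Gamma_0+\lambda\Gamma)$, and (8) follows. ∎

### B.3 Proof of Theorem 4.4

Both lower bounds give negative curvature to the clients with large weight. Let
$$s_i=\operatorname{sgn}(a_i-\bar a)-\operatorname{avg}_j\operatorname{sgn}(a_j-\bar a).$$
Then $|s_i|\le2$, $\operatorname{avg}_is_i=0$ and $\operatorname{avg}_ia_is_i=\delta$. For a scale $\ell\le L/3$, put $q_i=\ell(\delta/2-s_i)$. Then
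$$|q_i|\le3\ell,\qquad\operatorname{avg}_iq_i=\ell\delta/2,\qquad\omega:=-\operatorname{avg}_ia_iq_i\in[\ell\delta/2,\ \ell\delta].\tag{10}$$
We write $u=\eta\ell$ and $x_t=w_t-\eta W_t$, and apply (2) and (3) with smoothness constant $3\ell$.

For the present theorem, choose $\ell$ so that $u=\min\{\eta L/3,\ c_1\delta/\tau^4\}$, where $c_1$ is a small constant. Multiplying $w$ and all gradients by a common factor preserves both the recursion and the smoothness. We may therefore assume $\zeta=4\ell$.

Let $\psi=\tanh$, and take
$$f_i(w)=q_i\log\cosh w,\qquad g_t=q_{i_t}\psi(w_t)\pm\ell,\qquad w_0=0,$$
with independent fair signs. Then $|g_t|\le\zeta$, the function $f$ is convex, and $f'=(\delta\zeta/8)\psi$.

Surely, we have
$$|m_t^i|,\ |d_t|\le4\ell,\qquad|W_t|\le4\ell\tau,\qquad|\tilde r_t|\le12\ell\tau u,\qquad|\phi_{t+1}-\phi_t|\le8\ell/n .$$
Let $X_t=x_{t+1}-x_t$ and $Y_t=\omega\psi(x_t)-\phi_t$. Then $|Y_t|\le5\ell$ and $|X_t|\le12u\tau\le1$. By (2) and $|x_t-w_t|\le4u\tau$,
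$$\mathbb E[X_t\mid\mathcal F_t]=\eta Y_t+O(u^2\tau).$$
The random sign enters (2) with coefficient $a_{i_t}\ell$. For small $c_1$ it dominates $\tilde r_t$, so
$$\mathbb E[X_t^2\mid\mathcal F_t]\ge\operatorname{Var}\big(\mathbb E[X_t\mid\mathcal F_t^+]\,\big|\,\mathcal F_t\big)\ge u^2(a_{i_t}-12\tau u)^2\gtrsim u^2 .$$

Since $|\psi''|\le2\psi'$, for $|X|\le1$ we have
$$\psi(x+X)-\psi(x)=\psi'(x)\big(X+O(X^2)\big),\qquad|\psi(x+X)-\psi(x)|\ge e^{-2}\psi'(x)|X| .$$
Put $R_t=\omega\big(\psi(x_{t+1})-\psi(x_t)\big)$. Then $Y_{t+1}^2\ge(Y_t+R_t)^2-80\ell^2/n$, and
$$2Y_t\,\mathbb E[R_t\mid\mathcal F_t]\ge2\omega\psi'(x_t)\big(\eta Y_t^2-C|Y_t|u^2\tau^2\big)\ge-C'\omega\ell u^3\tau^4,$$
$$\mathbb E[R_t^2\mid\mathcal F_t]\gtrsim\omega^2u^2\psi'(x_t)^2 .$$
The first line follows by minimizing over $|Y_t|$.

Sum over $t<T$, and use $Y_T^2\le25\ell^2$ and $\omega\ge\ell\delta/2$. This gives
$$\frac1T\sum_{t<T}\mathbb E\psi'(x_t)^2\lesssim\frac{u\tau^4}{\delta}+\frac1{\delta^2u^2}\Big(\frac1n+\frac1T\Big).$$
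Take $c_1$ small, and then take the constant in $N$ large. The left side is then at most $1/16$, so the time average of $\mathbb E\psi'(x_t)$ is at most $1/4$.

Since $|\psi''|\le1$ and $4u\tau\le1/4$, the time average of $\mathbb E\psi'(w_t)$ is at most $1/2$. Finally, $\psi^2=1-\psi'$. So the time average of $\mathbb Ef'(w_t)^2$ is at least $\frac12(\delta\zeta/8)^2$. ∎

### B.4 Proof of Theorem 4.5

Use (10) with $u=\eta\ell=\min\{\eta L/3,\ c_1\delta/\tau\}$, where $c_1\le1/500$ is small. Given $c_1$, the constants in the theorem can be chosen to make $nu\delta^2$ as large as we wish.

Take $f_i(w)=q_iw^2/2$ with exact gradients. Then $f(w)=\ell\delta w^2/4$ and $|f_i'|\le3\ell|w|=(6/\delta)|f'|$. By linearity we may assume $w_0=1$.

Put $\Lambda=u\delta/8\in[1/n,1]$ and $S_t=\sum_{s<t}\mathbb Ew_s^2$. We prove by induction on $T$ that
$$\mathbb Ew_T^2\ge\tfrac18+\Lambda S_T .\tag{11}$$
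This suffices. By (11), the right side grows by a factor of at least $1+\Lambda$ at each step, so $\mathbb Ew_T^2\ge\frac18(1+\Lambda)^T$.

The case $T=0$ is clear. Assume (11) at all earlier times, and write $S=S_T$. Then $S_{T-j}\le(1+\Lambda)^{-j}S$ for $1\le j\le T$. Also,
$$|\phi_t|\le\frac1n\sum_{s<t}|g_s|\le\frac{3\ell}n\sum_{j=1}^t|w_{t-j}| .$$
By Minkowski's inequality,
$$\|\phi\|\le\frac{3\ell}n\sum_{j=1}^T\sqrt{S_{T-j}}\le\frac{9\ell\sqrt S}{n\Lambda}.$$

Since $\|g\|\le3\ell\sqrt S$, Lemma B.1 and (3) give
$$\|r\|\le13\ell u\tau\sqrt S,\qquad\|x-w\|\le6u\tau\sqrt S,\qquad\eta^2\mathbb EU_T^2\le27u^2\tau S .$$
By our choice of constants, $\|\phi\|+\|r\|\le\omega\sqrt S/8$ and $\|x-w\|\le\sqrt S/4$.

Equation (2) gives
$$\mathbb E[x_{t+1}\mid\mathcal F_t]=x_t+\eta(\omega w_t-\phi_t-r_t).$$
Hence $\mathbb Ex_{t+1}^2\ge\mathbb Ex_t^2+2\eta\,\mathbb E\,x_t(\omega w_t-\phi_t-r_t)$. Summing over $t<T$,
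$$\mathbb Ex_T^2\ge\mathbb Ex_0^2+2\eta\Big(\frac{3\omega}4-\frac\omega4\Big)S\ge\mathbb Ex_0^2+\frac{u\delta}2S .$$

Finally, $\eta|V_t|\le3u\tau|w_t|\le|w_t|/4$ and $U_0=0$. So $x_0^2\ge9/16$ and $x_T^2\le\frac{25}8w_T^2+2\eta^2U_T^2$. Therefore
$$\tfrac{25}8\,\mathbb Ew_T^2\ge\tfrac9{16}+\big(\tfrac12-54c_1\big)u\delta S .$$
Since $c_1\le1/500$, this implies (11). ∎
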